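# A Linearly Growing Horizon Is Order-Optimal for Momentum-Free Newton Iterations with Predetermined Stable Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DOBOC algorithm of Xu, Guo, Lu and Zhang solves a penalized consensus problem by Newton-type steps. The length of its inner loop, or horizon, is fixed in advance and grows linearly. We ask whether another predetermined schedule can be faster on convex objectives with bounded, $L$-Lipschitz Hessians and initial distance $R$.

We first prove that a linear horizon with a suitable step size converges globally, with error $O(LR^3/N^2)$ after $N$ iterations. We then prove a matching lower bound on every fixed network, when the dimension exceeds $N$ and the Hessian bound is at least $LR$. It covers all iterations $x_{k+1}=x_k-\psi_k(\nabla^2F(x_k))\nabla F(x_k)$ with predetermined continuous gains satisfying $0\le h\psi_k(h)\le2$. Neither bound loses a logarithm. If the last condition is weakened to $\psi_k(0)\ge0$, the lower bound is still $N^{-2-o(1)}$. The hard instances are strongly convex, with a modulus that depends on the schedule.

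## I. INTRODUCTION

Let $n$ agents on a connected network seek a solution of

$$\min_{y\in\mathbb R^p}\ \sum_{i=1}^n f_i(y),\tag{1}$$

where $f_i$ is known only to agent $i$. Newton's method is hard to use here because the inverse Hessian does not have the sparsity of the network. Network Newton [2] therefore truncates a series for the inverse Hessian of a penalized problem.

Building on the optimal control approach of [3], Xu, Guo, Lu and Zhang [1] proposed DOBOC, in which iteration $k$ uses $k+1$ rounds of communication. They derive a superlinear rate by linearizing at the solution and assuming that the iterates converge. An attractive feature of DOBOC is that all its parameters are fixed beforehand, so the agents need neither a line search nor the norm of the global gradient. This leaves two questions. Does a growing horizon converge globally? Could a different schedule converge faster?

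For convex functions with Lipschitz Hessians, cubic regularization [4] and gradient regularization [5] attain the rate $O(N^{-2})$, but they adapt the damping to the current iterate. Doikov [6] obtains $O(N^{-3})$ with predetermined parameters by adding momentum. The best lower bound that we know to apply to all predetermined schedules is the general oracle bound $\Omega(N^{-7/2})$ of [7]. An irregular schedule might be expected to help, since occasional long steps improve gradient descent from $N^{-1}$ to $N^{-\log_2(1+\sqrt2)}$ [8]. That exponent was recently shown to be optimal [10], [11], following [9].

We show that Newton-type iterations admit no such improvement.

- Theorem 1 gives a global $O(N^{-2})$ rate for a linear horizon with a sufficiently small step size. Under strong convexity the convergence is also superlinear. The main step is to show that the gradient norm never increases.
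- Theorem 2 gives a lower bound $\Omega(N^{-2})$ for every predetermined, momentum-free schedule of stable gains, and $N^{-2-o(1)}$ if the gains are only continuous and nonnegative at zero. It requires dimension $p>N$ and a Hessian bound of at least $LR$. The strong convexity modulus is chosen after the schedule.

Our lower bound borrows from the first-order literature. Overshooting at selected long steps is due to Ma and Chen [9]. Bending the path between those steps, and the form of decoupling that we use, are due to Ye and Liu [10]. Slowing a Newton method by prescribing curvature at its iterates is in the spirit of [12]. We add a bend that has a Lipschitz Hessian vanishing at the iterates, and a counting argument whose losses over all scales have a bounded product.

Section II defines the methods. Section III constructs the hard instances, and Section IV proves the two theorems. Section V concludes.

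**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. Scalar functions act on symmetric matrices through their eigenvalues. A function is *flat* at a point if its value, gradient and Hessian vanish there. A *tent* is a nonnegative function that vanishes outside an interval and whose graph over that interval is an isosceles triangle. Constants in the proofs are absolute and have not been optimized.

## II. PROBLEM FORMULATION

Let $W=(w_{ij})$ be the symmetric, doubly stochastic weight matrix of the network, and let $\lambda>0$. As in [1], [2], problem (1) is replaced by the minimization of

$$F(x)=\sum_{i=1}^n f_i(x^i)+\frac1{2\lambda}x^T(I-W\otimes I)x,\qquad x\in\mathbb R^{np}.$$

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $mI\preceq\nabla^2f_i\preceq MI$ for some $m\ge0$. The function $F$ has a minimizer $x_*$, and $\|x_0-x_*\|\le R$.

**Assumption 2.** Each $\nabla^2f_i$ is $L$-Lipschitz.

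For $m>0$ these are the assumptions of [1]. They imply that $\nabla^2F$ is $L$-Lipschitz and that $mI\preceq\nabla^2F\preceq aI$, where $a=M+2(1-\min_iw_{ii})/\lambda$.

A *gain* is a continuous function $\psi:[0,a]\to\mathbb R$ with $\psi(0)\ge0$. It is *stable* if $0\le h\psi(h)\le2$ for all $h$. A *schedule* is a sequence of gains fixed in advance, and it is stable if all its gains are. It defines the iteration

$$x_{k+1}=x_k-\psi_k(\nabla^2F(x_k))\nabla F(x_k).\tag{2}$$

We write $\tau_k=\psi_k(0)$. Stability means that no step increases the distance to the minimizer of a convex quadratic.

Running the inner loop of DOBOC with step size $\eta_k$ and horizon $K_k$ gives (2) with

$$\psi_k(h)=\frac{1-(1-\eta_kh)^{K_k}}h,\qquad \tau_k=\eta_kK_k.\tag{3}$$

DOBOC has $\eta_k=\eta$ and $K_k=k+1$. Its variant DOBOC-$K$ has a constant horizon.

**Remark 1.** The gains (3) are stable for all $\eta_k\in(0,2/a]$, however long or irregular the horizons are. So are the regularized Newton gains $\tau_k/(1+\tau_kh)$. Our lower bound counts only iterations, and so allows unlimited communication within each one.

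## III. HARD INSTANCES VIA CHAINS OF OVERSHOOTS

The hard instance is a sum of planar components. Each one guides the iterates for a while and then lets a long step overshoot into a new coordinate, which activates the next component.

We extend gains to $[0,\infty)$ by $\psi(h)=a\psi(a)/h$ for $h>a$. This preserves stability, as does the rescaling $h\mapsto r\psi(rh)$. Let $\chi$ be the convex function such that $\chi(u)=u$ for $u\ge0$ and $\chi''$ is the tent of height $1$ on $[-2,0]$. Then $\chi(u)=-1$ for $u\le-2$.

For an absolute constant $A\ge4$ chosen below, put

$$Z_\ell=A\ell^{3/4},\qquad \delta_\ell=A/\sqrt{\log(2\ell)}.$$

We treat two cases together. In the *stable case* all gains are stable, and $[\alpha]_\ell=\min\{\alpha,Z_\ell\}$. In the *general case*, $[\alpha]_\ell=\alpha$.

### A. The Planar Component

**Lemma 1.** Let $\ell\ge1$, let $\varphi_1,\dots,\varphi_{\ell-1}$ be gains, and put

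$$\alpha_i=\varphi_i(0),\qquad \Gamma=(1+\delta_\ell)\sum_{i<\ell}[\alpha_i]_\ell+Z_\ell.$$

There are a convex function $\Phi:\mathbb R^2\to[0,\infty)$, whose Hessian is bounded by $A$ and $A$-Lipschitz, and points $z_i=(u_i,v_i)\in[0,\infty)^2$, $1\le i\le\ell$, such that:

1. $z_{i+1}=z_i-\varphi_i(\nabla^2\Phi(z_i))\nabla\Phi(z_i)$ for $i<\ell$;
2. $z_\ell=0$, $\nabla^2\Phi(0)=0$ and $\partial_v\Phi(0)=1$;
3. $\Phi(u,v)$ does not depend on $v$ in the half-plane $v\le-2$;
4. $u_1\le\Gamma$, and $\Phi$ is flat at $(u,v_1)$ for all $u\le u_1-\Gamma$.

*Proof.* **Step 1: a polygon of gradients.** Let $q=2+\lfloor\sqrt{\log\ell}\rfloor$ and $\theta=\pi/(2q)$. Define

$$P_j=(\cos\theta)^{1-2j}(\sin j\theta,\cos j\theta)\quad(1\le j\le q),\qquad E_j=P_j-P_{j-1}\quad(2\le j\le q).$$

Then $P_1=(\tan\theta,1)$ and $P_q=(\kappa,0)$, where $1\le\kappa=1+O(1/q)$. The first coordinates increase. The second coordinates decrease, because consecutive ratios are at most $\cos2\theta/\cos^3\theta\le1$. Hence $\sum_j\|E_j\|\le\kappa+1$, and $E_j^TP_i\ge-1$ for all $i,j$. Moreover,

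$$E_j^TP_i\ge1-\cos\theta\ge q^{-2}\qquad(i\ge j-1).\tag{4}$$

For $i=j-1$ the left side equals $\|P_{j-1}\|^2(1/\cos\theta-1)$. For $i\ge j$ it is at least $\cos((i-j)\theta)-\cos((i-j+1)\theta)$, and (4) follows from concavity of the cosine on $[0,\pi/2]$.

Put $\mu_j=(3q^2)^j\sqrt\ell$. Since $q\log q=o(\log\ell)$, we can fix $A$ so that, for all $\ell$,

$$Z_\ell\ge q(2\mu_q+2)+2\ell^{1/4},\qquad \kappa+\ell^{-1/2}\le1+\delta_\ell.\tag{5}$$

**Step 2: bending between iterates.** Let $s_i=\alpha_i+\dots+\alpha_{\ell-1}$, with $s_\ell=0$. For $2\le j\le q$, these nodes cut the window $V_j=[\mu_j,2\mu_j]$ into at most $\ell$ intervals. Give each interval $I$ a weight $\omega_I$ proportional to $|I|^2$, with total weight $1$ in each window. By Cauchy–Schwarz, $\omega_I\le\ell|I|^2/\mu_j^2$. Define

$$\gamma_i=P_1+\sum_{j=2}^q\ \sum_{I\subseteq V_j\cap[0,s_i]}\omega_IE_j.$$

The windows are disjoint and ordered, so $\gamma_i$ lies on the polygon $P_1\cdots P_q$.

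Let $z(s)$ be the path with $z(0)=0$, velocity $\gamma_i$ on $(s_{i+1},s_i)$, and velocity $P_q$ for $s>s_1$. Put $h_j(s)=E_j^Tz(s)$. Its slope is always at least $-1$. For $s>2\mu_{j-1}$ the velocity lies on $P_{j-1}\cdots P_q$, so the slope is at least $q^{-2}$ by (4). Since $(\mu_j-2\mu_{j-1})q^{-2}\ge2\mu_{j-1}$, it follows that

$$h_j(s)\le h_j(\mu_j)\quad\text{for } s\le\mu_j,\qquad h_j\text{ is increasing on }[\mu_j,\infty).\tag{6}$$

Let $\phi_j$ vanish to the left of $h_j(\mu_j)$, and let $\phi_j''$ consist of one tent of area $\omega_I$ on $h_j(I)$ for each interval $I\subseteq V_j$. Such a tent has slope

$$\frac{4\omega_I}{|h_j(I)|^2}\le\frac{4\ell q^4}{\mu_j^2}\le1,$$

and therefore height at most $1$. Define the convex function

$$G_0(z)=P_1^Tz+\sum_{j=2}^q\phi_j(E_j^Tz).$$

Its gradient always lies in $[\tan\theta,\kappa]\times[0,1]$. By (6),

$$G_0(0)=0,\qquad \nabla G_0(z(s_i))=\gamma_i,\qquad\nabla^2G_0(z(s_i))=0.$$

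Thus the points $z(s_i)$ satisfy the recursion in item 1 for $G_0$. On the horizontal ray $\{z(s):s\ge2\mu_q\}$, the gradient is $(\kappa,0)$ and the Hessian is zero.

**Step 3: shortening long steps.** In the stable case, call step $i$ *long* if $\alpha_i>Z_\ell$. In the general case, or if no step is long, take $z_i=z(s_i)$ and $\phi_0=0$.

Otherwise let $i_0$ be the last long step, and take $z_i=z(s_i)$ for $i>i_0$. The path beyond $z_{i_0+1}$ is horizontal. By (5), its points with $u\ge u_{i_0+1}+\kappa Z_\ell$ lie on the ray of Step 2. We place $z_{i_0},\dots,z_1$ on that ray, in this order. At the same time we build a convex function $\phi_0(u)$ that vanishes on the far left.

The function $\phi_0''$ will have one tent of slope $1$ and height $\bar h=4/Z_\ell$ for each long step. Consequently $0\le\phi_0'\le\ell\bar h^2\le\ell^{-1/2}$. The recursion for $G_0+\phi_0$ requires $\xi_i(u_i)=u_{i+1}$, where

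$$\xi_i(u)=u-\varphi_i(\phi_0''(u))\,(\kappa+\phi_0'(u)).$$

- If step $i$ is long, add a tent whose left end is $u_{i+1}+\kappa Z_\ell$. At that end, $\xi_i<u_{i+1}$. At the apex, stability bounds the step by $4\kappa/\bar h=\kappa Z_\ell$, so $\xi_i\ge u_{i+1}$. Continuity gives a solution with $u_i-u_{i+1}\le\kappa Z_\ell+\bar h$.
- If step $i$ is not long, then $\xi_i(u_{i+1})\le u_{i+1}$ and $\xi_i(u)\to\infty$ as $u\to\infty$. So there is a solution $u_i\ge u_{i+1}$. If it lies in the latest tent, the step is at most $2\bar h$. Otherwise the step is at most $\alpha_i(\kappa+\ell^{-1/2})$.

Each new tent lies to the right of all earlier tents and points, so it does not disturb them. Since $2\ell\bar h\le2\ell^{1/4}$, in all cases

$$u_1\le(\kappa+\ell^{-1/2})\sum_{i<\ell}[\alpha_i]_\ell+2\ell^{1/4},\qquad v_1\le2\mu_q.\tag{7}$$

**Step 4: cutoffs.** Set

$$G(u,v)=G_0(u,v)+\phi_0(u),\qquad\Phi(u,v)=1+\chi\big(G(u,\chi(v))\big).$$

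Both $G$ and $\chi$ are convex and nondecreasing in each argument, so $\Phi$ is convex. Their first and second derivatives, and the Lipschitz constants of their second derivatives, have absolute bounds independent of $A$. The same therefore holds for $\Phi$, and we enlarge $A$ to exceed these bounds.

On the closed nonnegative quadrant $G\ge0$, so $\Phi$ has the same gradient and Hessian as $G$ there. This proves items 1 and 2. Item 3 follows from the definition of $\chi$.

For $u\le0$ we have $G(u,v_1)\le v_1+u\tan\theta\le2\mu_q+u/q$. Hence $\Phi$ is flat at $(u,v_1)$ whenever $u\le-q(2\mu_q+2)$. Item 4 now follows from (5) and (7). ∎

### B. Joining the Components

Fix a schedule and a number of iterations $N$. For $k<t$ and $\ell=t-k$, define

$$\Gamma(k,t;r)=r\Big((1+\delta_\ell)\sum_{k<i<t}[r\tau_i]_\ell+Z_\ell\Big).$$

This is continuous and strictly increasing in $r\ge0$, vanishes at $0$, and is at least $r$. It is the distance needed to get from time $k+1$ to time $t$ with a gradient of size about $r^2$.

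A *chain* consists of indices $-1=k_0<k_1<\dots<k_J<N$, *rooms* $D_0=1$ and $D_1,\dots,D_J\in(0,1]$, and scales $r_1,\dots,r_J>0$, such that

$$\Gamma(k_{j-1},k_j;r_j)\le D_{j-1},\qquad D_j\le\tau_{k_j}r_j^2-2r_j\qquad(1\le j\le J).\tag{8}$$

We allow $J=0$. Note that (8) forces $r_j\le1$.

**Lemma 2.** Suppose that a chain has $D_J=1$, and that $0<r\le1/4$ satisfies $r^2\sum_{k_J<i<N}\tau_i\le1/4$. Then there is a convex $f:\mathbb R^{J+1}\to[0,\infty)$ with $f(0)=0$, whose Hessian is bounded by $2A$ and $2A$-Lipschitz, such that iteration (2) on $f$ from $y_0=(1,0,\dots,0)$ gives

$$f(y_N)\ge r^2/4,\qquad\|\nabla f(y_N)\|\ge r^2.$$

*Proof.* For each $j\le J$, apply Lemma 1 with $\ell=k_j-k_{j-1}$ and $\varphi_i(h)=r_j\psi_{k_{j-1}+i}(r_jh)$. Let $\Phi_j$ be the resulting function and $(u^{(j)},v^{(j)})$ its first point. Define starting values and thresholds by $b_1=1$, $\vartheta_1=0$ and

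$$b_{j+1}=r_jv^{(j)}+\tau_{k_j}r_j^2,\qquad\vartheta_{j+1}=r_j(v^{(j)}+2).$$

Then $b_j-\vartheta_j\ge D_{j-1}$. Writing $y^j$ for the coordinates of $y$, let $f=T_1+\dots+T_{J+1}$, where

$$T_j(y)=r_j^3\,\Phi_j\Big(u^{(j)}+\frac{y^j-b_j}{r_j},\ v^{(j)}-\frac{y^{j+1}}{r_j}\Big)\quad(j\le J),$$

$$T_{J+1}(y)=r^3\Big(1+\chi\Big(\frac{y^{J+1}-\vartheta_{J+1}}r-2\Big)\Big).$$

Terms of equal parity involve disjoint coordinates, which gives the Hessian bounds. Items 3 and 4 of Lemma 1 give two further facts:

- $T_j$ is flat if $y^j\le\vartheta_j$ and $y^{j+1}=0$. The second condition is void for $j=J+1$. In particular $f(0)=0$.
- $T_{j-1}$ does not depend on $y^j$ where $y^j\ge\vartheta_j$, whatever the value of $y^{j-1}$.

We claim that at time $k_{j-1}+1$ we have $y^j=b_j$ and all later coordinates are zero. This holds for $j=1$. Assume it for some $j\le J$.

Consider points at which $y^j\ge\vartheta_j$, $y^{j+1}\le\vartheta_{j+1}$, and all later coordinates vanish. At such points the pair $\{j,j+1\}$ is a diagonal block of $\nabla^2f$, only $T_j$ acts on it, and the later coordinates do not move. So the pair follows the rescaled trajectory of Lemma 1,

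$$y^j=b_j+r_j(u_i-u^{(j)}),\qquad y^{j+1}=r_j(v^{(j)}-v_i).$$

This trajectory stays among such points, because $u_i,v_i\ge0$ and $r_ju^{(j)}\le D_{j-1}$. At time $k_j$ we have $y^{j+1}=r_jv^{(j)}$. By item 2 of Lemma 1, the next step adds $\tau_{k_j}r_j^2$ to this coordinate. This proves the claim for $j+1$.

At time $k_J+1$ the last coordinate exceeds $\vartheta_{J+1}+2r$ by at least $1/2$. Above that level, $f$ is affine in this coordinate with slope $r^2$. The remaining steps lower the coordinate by at most $1/4$, and both bounds follow. ∎

## IV. CONVERGENCE ANALYSIS

We begin with the upper bound. Its key ingredient bounds the Taylor remainder of the gradient by the curvature along the step alone. It is an application of the classical inequality for nonnegative smooth functions [13].

**Lemma 3.** Under Assumptions 1 and 2, for all $x$ and $s$,

$$\|\nabla F(x-s)-\nabla F(x)+\nabla^2F(x)s\|^2\le4L\|s\|\;s^T\big(\nabla F(x)-\nabla F(x-s)\big).$$

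*Proof.* Let $s\ne0$. By convexity, $U(z)=F(z-s)-F(z)+\nabla F(z)^Ts$ is nonnegative. Its gradient $\nabla F(z-s)-\nabla F(z)+\nabla^2F(z)s$ is $2L\|s\|$-Lipschitz in $z$. Therefore

$$0\le U\Big(x-\frac{\nabla U(x)}{2L\|s\|}\Big)\le U(x)-\frac{\|\nabla U(x)\|^2}{4L\|s\|}.$$

Convexity also gives $U(x)\le s^T(\nabla F(x)-\nabla F(x-s))$. ∎

**Lemma 4.** Let Assumptions 1 and 2 hold. Let $\tau>0$, and suppose that on $[0,a]$

$$\frac{\tau}{1+\tau h}\le\psi(h)\le\min\{\tau,1/h\}.\tag{9}$$

Put $g=\nabla F(x)$, $H=\nabla^2F(x)$, $s=\psi(H)g$, $x^+=x-s$, $g^+=\nabla F(x^+)$ and $\varepsilon=g^+-s/\tau$. If $\zeta:=L\tau\|s\|\le1/1600$, then

$$\|g\|^2-\|g^+\|^2\ge\tfrac12\|\varepsilon\|^2,\tag{10}$$

$$\|g^+\|\le\tfrac32\|s\|/\tau,\qquad F(x)-F(x^+)\ge\tfrac\tau3\|g^+\|^2,\tag{11}$$

$$\|x^+-x_*\|\le\|x-x_*\|+\tau\|\varepsilon\|.\tag{12}$$

*Proof.* Let $\bar H\succeq0$ be the average Hessian on the segment from $x$ to $x^+$. Then $g-g^+=\bar Hs$ and $\tau\|\bar H-H\|\le\zeta/2$. Put $Q=s^T\bar Hs/\tau$ and $e=(H-\bar H)s$. Lemma 3 gives $\|e\|\le2\sqrt{\zeta Q}$.

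We have $e-\varepsilon=(I/\tau+H-\psi(H)^{-1})s$. By (9),

$$0\le\frac1\tau+h-\frac1{\psi(h)}\le\min\{h,1/\tau\}\le\frac{2h}{1+\tau h}.$$

Using $Hs=\bar Hs+e$ and $\|(I+\tau H)^{-1}(I+\tau\bar H)\|\le1+\zeta/2$, we obtain

$$\|\varepsilon\|\le\|e\|+2\|(I+\tau H)^{-1}Hs\|\le3\|e\|+(2+\zeta)\|(I+\tau\bar H)^{-1}\bar Hs\|.$$

The last norm is at most $\sqrt Q/2$, because $h^2/(1+\tau h)^2\le h/(4\tau)$. Hence

$$\|\varepsilon\|^2\le(1+\zeta/2+6\sqrt\zeta)^2Q\le\tfrac43Q.$$

Now (10) follows from the identity

$$\|g\|^2-\|g^+\|^2=2Q+\|g-s/\tau\|^2-\|\varepsilon\|^2.$$

Condition (9) also gives $\|g-Hs\|\le\|s\|/\tau$ and $g^Ts-\frac12s^THs\ge\|s\|^2/(2\tau)$. Taylor's theorem then yields

$$\|g^+\|\le(1+\zeta/2)\frac{\|s\|}\tau,\qquad F(x)-F(x^+)\ge\Big(\frac12-\frac\zeta6\Big)\frac{\|s\|^2}\tau,$$

which imply (11). Finally, $x^+-x_*+\tau g^+=x-x_*+\tau\varepsilon$ and $(g^+)^T(x^+-x_*)\ge0$. This proves (12). ∎

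We can now show that a linear horizon converges globally. DOBOC is the case $K=1$ of the next theorem.

**Theorem 1.** There are absolute constants $c_1,C_1>0$ with the following property. Let Assumptions 1 and 2 hold, and use the gains (3) with $\eta_k=\eta$ and $K_k=K(k+1)$, where

$$0<\eta\le1/a,\qquad\beta:=\eta K\le c_1/(LR).$$

Then $\|\nabla F(x_k)\|$ is nonincreasing, and for all $k\ge1$,

$$F(x_k)-F(x_*)\le\frac{C_1R^2}{\beta k^2},\qquad\|\nabla F(x_k)\|\le\frac{C_1R}{\beta k^2}.$$

If $m>0$, then in addition, for all $k\ge0$,

$$F(x_{k+1})-F(x_*)\le\frac{F(x_k)-F(x_*)}{1+\frac23m\beta(k+1)}.\tag{13}$$

*Proof.* Here $\tau_k=\beta(k+1)$. Condition (9) holds because, on $[0,a]$,

$$\max\{0,1-\tau_kh\}\le(1-\eta h)^{K_k}\le(1+\tau_kh)^{-1}.$$

Write $g_k,s_k,\varepsilon_k$ for the quantities of Lemma 4 at step $k$. Define $R_1=3R$ and $R_{i+1}=(1+136\cdot2^{-i/2})R_i$. This sequence increases to a limit $R_\infty=O(R)$. Choose $c_1$ so that $192\beta LR_\infty\le1/1600$.

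We show by induction that Lemma 4 applies at every step before $t_i=2^i-1$, and that

$$\|x_{t_i}-x_*\|\le R_i,\qquad\|g_{t_i}\|\le\frac{48R_i}{\beta4^i}.\tag{14}$$

For $i=1$, the vector $g_0$ differs from $\nabla^2F(x_0)(x_0-x_*)$ by at most $LR^2/2$. So (9) gives $\|s_0\|\le R+\beta LR^2/2\le2R$. Lemma 4 applies, and $\|x_1-x_*\|\le3R$ and $\|g_1\|\le3R/\beta$.

Assume (14), and consider the $2^i$ steps $t_i\le k<t_{i+1}$. They have $\beta2^i\le\tau_k\le\beta2^{i+1}$. If $\|g_k\|\le\|g_{t_i}\|$, then

$$L\tau_k\|s_k\|\le L\tau_k^2\|g_k\|\le192\beta LR_i\le1/1600,$$

and (10) gives $\|g_{k+1}\|\le\|g_k\|$. So Lemma 4 applies at all these steps. By (10) and Cauchy–Schwarz,

$$\sum_k\tau_k\|\varepsilon_k\|\le\beta2^{i+1}\sqrt{2^{i+1}}\,\|g_{t_i}\|\le136\cdot2^{-i/2}R_i.$$

With (12), this gives the first part of (14) for $i+1$. By (11), monotonicity of the gradient norm, and convexity,

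$$\frac{\beta4^i}3\|g_{t_{i+1}}\|^2\le F(x_{t_i})-F(x_*)\le\frac{48R_i^2}{\beta4^i}.$$

This gives the second part and completes the induction.

Both $F(x_k)$ and $\|g_k\|$ are nonincreasing, so the stated rates hold for all $k\ge1$. Finally, (13) follows from (11) and $\|g_{k+1}\|^2\ge2m(F(x_{k+1})-F(x_*))$. ∎

**Remark 2.** The choice $K=\lceil c_1a/(LR)\rceil$ and $\eta=c_1/(KLR)$ gives the error $O(LR^3/k^2)$ for every $a$. When $a=O(LR)$, the original horizon $K=1$ already attains this order. For $m>0$ and the step sizes of Theorem 1, (13) gives superlinear convergence of the objective values without assuming that the iterates converge.

We turn to the lower bound. By Lemma 2, it suffices to find a chain with final room $1$ after which the $\tau_i$ sum to $O(N^2)$.

Fix a schedule and $N$. Let $k_*\ge-1$ be the largest index at which some chain ends with room $1$, and put $d_{k_*}=1$. For $t=k_*+1,\dots,N-1$, define in turn

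$$\rho_t=\max\{r:\ \Gamma(k,t;r)\le d_k\text{ for some }k_*\le k<t\},$$

$$d_t=\max\{0,\ \tau_t\rho_t^2-2\rho_t\},\qquad\sigma_t=1/\rho_t.$$

By induction, if $d_t>0$ then some chain ends at $t$ with room $\min\{d_t,1\}$. The choice of $k_*$ thus forces $d_t<1$. The definitions give

$$d_t\sigma_t^2\le\tau_t\le d_t\sigma_t^2+2\sigma_t.\tag{15}$$

They also give $d_k\le\Gamma(k,t;\rho_t)$ for all $k_*\le k<t<N$. With $\ell=t-k$, this reads

$$d_k\sigma_t\le(1+\delta_\ell)\sum_{k<i<t}[\tau_i/\sigma_t]_\ell+Z_\ell.\tag{16}$$

For real $x\ge0$, let $B(x)$ be the smallest number $B\ge A$ such that

$$d_k\sigma_t\le B\,(t-k)\qquad\text{whenever }0<t-k\le x.$$

Call an index $i>k_*$ *$x$-light* if $d_i\sigma_i\le xB(x)$.

Call $(k,t)$ a *record pair* if $\sigma_i\le\sigma_t$ for all $k<i<t$. The interior of a record pair splits into consecutive *blocks* $[l,l')$. The first block starts at $k+1$, and $l'$ is the first index after $l$ with $\sigma_{l'}\ge\sigma_l$. On the block $[l,l')$, the running maximum $\max_{k<j\le i}\sigma_j$ equals $\sigma_l$.

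We need an elementary inequality. Let $\nu\ge1$ be an integer, $d\ge0$ and $\sigma,B>0$. Suppose that $d\sigma\le B\nu$, and that $\bar\sigma_j\le\sigma$ and $d\bar\sigma_j\le Bj$ for $1\le j<\nu$. Then

$$d\sigma^2+2B\sum_{j=1}^{\nu-1}\bar\sigma_j\le B\sigma(2\nu-1).\tag{17}$$

This is clear if $d=0$. Otherwise put $z=d\sigma/B\in(0,\nu]$, so that $d\sigma^2=B\sigma z$ and $\bar\sigma_j\le\sigma\min\{1,j/z\}$. The trapezoidal rule underestimates the integral of a concave function, so $\frac12+\sum_{j=1}^{\nu-1}\min\{1,j/z\}\le\nu-z/2$. This proves (17).

The next lemma says that a long step is paid for in full by the short steps that must follow it.

**Lemma 5.** Let $(k,t)$ be a record pair and $x\ge0$. In each block $[l,l')$, the sum of $\tau_i$ over the $x$-light indices is at most $2B(x)\sigma_l(l'-l)$. Consequently,

$$\sum_{\substack{k<i<t\\ i\ x\text{-light}}}\tau_i\le2B(x)\sum_{k<i<t}\ \max_{k<j\le i}\sigma_j.\tag{18}$$

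*Proof.* We use induction on $t-k$. There is nothing to prove if $t-k=1$. Take a block, and write $B=B(x)$, $\nu=l'-l$ and $\bar\sigma_j=\max_{l<i\le l+j}\sigma_i$. Then $\bar\sigma_j\le\sigma_l$ for $j<\nu$.

The pair $(l,l')$ is a shorter record pair, so its light interior indices contribute at most $2B\sum_{j=1}^{\nu-1}\bar\sigma_j$. This suffices if $l$ is not light.

Suppose that $l$ is light. For $j<\nu$ we have $d_l\bar\sigma_j\le Bj$. This follows from the definition of $B$ if $j\le x$, and from lightness if $j>x$. Since $\sigma_l\le\sigma_{l'}$, the same two cases give $d_l\sigma_l\le B\nu$. By (15) and (17), the block contributes at most

$$2\sigma_l+B\sigma_l(2\nu-1)\le2B\sigma_l\nu.\qquad∎$$

**Lemma 6.** There is an absolute constant $C$ such that $B(N)\le C$ in the stable case, and $B(N)\le Ce^{C\sqrt{\log N}}$ in the general case.

*Proof.* Let $\ell\ge1$ be an integer with $B(\ell)>B(\ell-1)$. Then some pair with $t-k=\ell$ has $d_k\sigma_t=\ell B(\ell)$. Comparison with shorter pairs gives

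$$\sigma_{k+j}\le\sigma_t\,j/\ell\qquad(1\le j<\ell).\tag{19}$$

So $(k,t)$ is a record pair. Every interior index is $(\ell-1)$-light, because $d_i\sigma_i\le d_i\sigma_t\le(\ell-1)B(\ell-1)$. By (18),

$$\sum_{k<i<t}\tau_i\le2\ell B(\ell-1)\sigma_t.\tag{20}$$

Then (16) gives $B(\ell)\le2(1+\delta_\ell)B(\ell-1)+A$. Since $B(0)=A$, the value $B(\ell_0)$ has an absolute bound for every absolute constant $\ell_0$. It remains to treat large $\ell$.

*Stable case.* Put $\epsilon=\ell^{-1/16}$. We cover the terms of the sum in (16) by three groups.

1. The $\ell^{7/8}$-light indices contribute at most $\ell B(\ell^{7/8})$, by (18) and (19).
2. The indices with $\sigma_i\le\epsilon\sigma_t$ form maximal runs, and each run is the interior of a record pair. By (18) with $x=\ell-1$, they contribute at most $2\epsilon\ell B(\ell)$.
3. Every other index has $\tau_i\ge d_i\sigma_i^2>A\ell^{7/8}\epsilon\sigma_t=Z_\ell\sigma_t/\epsilon$. Its term is at most $Z_\ell\le\epsilon\tau_i/\sigma_t$. By (20), these indices contribute at most $2\epsilon\ell B(\ell)$.

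Since also $Z_\ell\le\epsilon\ell B(\ell)$, we obtain

$$B(\ell)\le(1+\delta_\ell)\big(B(\ell^{7/8})+5\epsilon B(\ell)\big).$$

Now $\epsilon=o(\delta_\ell)$. So for every integer $\ell$ above an absolute constant $\ell_0$, either $B(\ell)=B(\ell-1)$ or

$$B(\ell)\le(1+2\delta_\ell)B(\lfloor\ell^{7/8}\rfloor).$$

Apply this repeatedly, starting from $N$. Each time a factor $1+2\delta_\ell$ is incurred, $\log\ell$ falls to at most $7/8$ of its value. The sum of the corresponding $\delta_\ell$ is bounded by a convergent geometric series, so the product of the factors is bounded.

*General case.* Consider a block of length $\nu$ that starts at $k+j$. All its indices are $\nu$-light. By Lemma 5 and (19), it contributes at most $2j\nu B(\nu)/\ell$ to the sum in (16).

If $\nu>\ell/2$, then $j\le\nu$ and $2j\nu\le\frac23(2j\nu+\nu^2)$. Otherwise $B(\nu)\le B(\ell/2)$. The numbers $2j\nu+\nu^2$ telescope over the blocks to $\ell^2-1$. Hence

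$$B(\ell)\le(1+\delta_\ell)\max\{B(\ell/2),\tfrac23B(\ell)\}+\ell^{-1/4}B(\ell).$$

For large $\ell$ this gives $B(\ell)\le(1+2\delta_\ell)B(\lfloor\ell/2\rfloor)$. Iterating as before, the incurred $\delta_\ell$ sum to $O(\sqrt{\log(2N)})$. ∎

**Theorem 2.** There are absolute constants $c_2,C_2>0$ with the following property. Fix a network of $n$ agents, numbers $\lambda,L,R>0$ and $M\ge LR$, integers $p>N\ge1$, and a schedule. Then there are local functions and an initial point satisfying Assumptions 1 and 2, with some $m>0$, for which iteration (2) gives

$$F(x_N)-F(x_*)\ge\frac{\gamma\,LR^3}{\sqrt n\,N^2},\qquad\|\nabla F(x_N)\|\ge\frac{\gamma\,LR^2}{\sqrt n\,N^2}.$$

Here $\gamma=c_2$ if the schedule is stable, and $\gamma=c_2e^{-C_2\sqrt{\log N}}$ otherwise.

*Proof.* We first work at unit scale. Put $B=B(N)$. Since $d_{k_*}=1$, we have $\sigma_t\le BN$ for all $k_*<t<N$. For large $x$, every index is $x$-light and $B(x)=B$.

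Let $t_0=k_*$, and let $t_{j+1}$ maximize $\sigma_t$ over $t_j<t<N$. Stop at $t_S=N-1$. Each $(t_j,t_{j+1})$ is a record pair, so (18) and (17) give

$$\sum_{t_j<i<t_{j+1}}\tau_i+d_{t_j}\sigma_{t_{j+1}}^2\le B\sigma_{t_{j+1}}\big(2(t_{j+1}-t_j)-1\big).$$

Add the upper bound (15) for $\tau_{t_{j+1}}$ and sum over $j$. With the convention $\sigma_{t_{S+1}}=0$, this yields

$$\sum_{k_*<i<N}\tau_i\le2B^2N^2+\sum_{j=1}^Sd_{t_j}\big(\sigma_{t_j}^2-\sigma_{t_{j+1}}^2\big)\le3B^2N^2.$$

The last step uses that $\sigma_{t_j}$ is nonincreasing in $j$ and that $d_{t_j}\le1$. Thus Lemma 2 applies to a chain ending at $k_*$ with room $1$, with $r=1/(4BN)$.

To restore the scale, put $R_0=R/\sqrt n$ and $\Lambda=LR_0/(4A)$. Apply the argument above to the gains $h\mapsto\Lambda\psi_k(\Lambda h)$. Let $f$ be the function from Lemma 2, regarded as a function on $\mathbb R^p$. This is possible because $J+1\le N+1\le p$. Give every agent the initial point $(R_0,0,\dots,0)$ and the objective

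$$f_i(y)=\Lambda R_0^2f(y/R_0)+\tfrac m2\|y\|^2,\qquad0\le m\le M/2.$$

Assumptions 1 and 2 hold with $x_*=0$. At a consensus point the penalty and its gradient vanish, and $\nabla^2F$ acts on the consensus subspace as $\nabla^2f_i$. So the agents remain in consensus and run (2) on $f_i$. For $m=0$, Lemma 2 gives

$$F(x_N)-F(x_*)\ge\frac{n\Lambda R_0^2r^2}4,\qquad\|\nabla F(x_N)\|\ge\sqrt n\,\Lambda R_0r^2.$$

The gains are continuous, so both left-hand sides are continuous in $m$. Half of each bound therefore holds for all sufficiently small $m>0$. Substituting $r=1/(4BN)$ and using Lemma 6 completes the proof. ∎

**Remark 3.** The schedule in Theorem 2 may depend on $N$, $L$, $R$, $M$, $\lambda$ and the network. The modulus $m$ is chosen afterwards. So the theorem covers parameter rules that do not use $m$, such as the rule $0<\eta<2/a$ of DOBOC, but not rules tuned to a known $m$. It also does not cover momentum or gains chosen adaptively. Finally, the upper and lower bounds differ by a factor of order $\sqrt n$, which is constant on a fixed network.

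## V. CONCLUSION

Consider a fixed network and convex objectives with $L$-Lipschitz Hessians, with $M\ge LR$ and unrestricted dimension. The best worst-case error of a momentum-free iteration with predetermined stable gains is $\Theta(LR^3/N^2)$, and the linear horizon of DOBOC, suitably scaled, attains it. Dropping stability, while keeping $\psi_k(0)\ge0$, cannot improve the exponent. So the acceleration that predetermined long steps give to gradient descent does not occur for these methods, and the $O(N^{-3})$ rate of [6] cannot be reached by scheduling the gains alone. The optimal schedule for a known strong convexity modulus remains open, as does the sharp dependence on the number of agents.
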